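# Multiresolution Hash Encodings Are as Expressive as Adaptive Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiresolution hash encodings store the features of a hierarchy of grids in small tables, which are addressed by hash functions and decoded by a small neural network. The layout is chosen before the target is known and collisions are left untreated. It has been an open question whether such a model has the approximation power of an adaptively refined mesh. We answer this affirmatively for hash functions drawn independently on each level.

With high probability, tables with $T$ slots per level represent exactly all continuous multilinear finite element functions on dyadic meshes with at most $cT$ cells and a prescribed depth. Two features per slot and a fixed ReLU decoder with one hidden layer suffice. On Besov balls, $\mathcal O(\log T)$ levels and a decoder of polylogarithmic size yield the nonlinear approximation rate $T^{-s/d}$, and least squares attains the minimax regression rate up to logarithms. Lower bounds show that the exponent is optimal, that affine decoders miss it, and that periodic hash functions can fail.

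## 1 Introduction

Neural fields represent images, shapes and solutions of differential equations as trainable functions of a spatial variable. The fastest architectures keep most of their parameters on grids and apply a small network to interpolated features. Since fine detail is usually confined to a small part of the domain, dense grids are wasteful. Octrees [19, 26] and perfect spatial hashing [17] avoid this waste with a data structure built for the individual target.

The multiresolution hash encoding of Müller, Evans, Schied and Keller [21], known from Instant-NGP, has no such structure. Every grid is mapped into a table of fixed size, so that on fine levels a large number of unrelated nodes share each parameter. It is argued in [21], and supported by experiments, that the decoder disambiguates these collisions and that the tables adapt to sparse detail. Later methods regard the collisions or the fixed layout as a defect and reintroduce target-dependent addressing or meshes [8, 23, 27].

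We consider the question behind this discussion. *Does a hash encoding that is fixed in advance, combined with a small decoder, approximate as well as a mesh that is adapted to the target?* Dai and Fan [6] analyze the point spread function of the encoding. Nguyen and Fridovich-Keil [22] bound its compression error under structural assumptions on the hash. To our knowledge, no adaptive approximation rate or statistical rate has been proved for the architecture.

The benchmark is classical. Adaptive partitions with $T$ cells achieve the error $T^{-s/d}$ on Besov balls on which all linear methods are polynomially slower [3, 9]. Deep ReLU networks also adapt to this regularity [24, 25]. However, they need a number of weights that is polynomial in the inverse accuracy, and all of these take part in each evaluation. A hash encoding reads only $2^d$ slots per level.

### 1.1 Collision resolution by refinement

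We treat a collision in the same way as a large local error: the affected cells are marked and handed to the next level. Each slot holds a value and a binary mask, and the mask tells the decoder whether to stop at the current level. This leads to the following result.

**Theorem 1.1 (Hash encodings attain adaptive rates).** *Draw the hash functions uniformly at random, with $T$ slots per level. With probability at least $1-CT^{-1/2}$, the following holds.*

1. *On dyadic grids, consider any partition of $[0,1]^d$ obtained by at most $cT$ subdivisions of cubes of level at most $L_0$. Every continuous piecewise multilinear function on it is represented exactly with $L=\lceil (L_0+1)(\log T)^C\rceil$ levels and two features per slot. The decoder has one hidden layer of $4L$ ReLU neurons with fixed weights in $\{-1,0,1\}$.*
2. *Let $0<p\le\infty$, $1\le q<\infty$ and $s>d(1/p-1/q)_+$. With $\mathcal O(\log T)$ levels, every function in the unit ball of $B^s_{p,\infty}([0,1]^d)$ is approximated in $L^q$ with error at most $CT^{-s/d}$. The decoder has $\mathcal O(\log^2T)$ weights and does not depend on the function. The grids need not be nested.*

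Two difficulties have to be overcome. First, the decoder sees only interpolated table entries, and at most points the fine levels return values that belong to other locations. We show that one hidden layer can discard them. Second, refinement creates new nodes, which cause new collisions. We show that this branching process stays small for all targets at once, including targets chosen with knowledge of the hash functions.

Several ingredients have precedents. Binary masks from threshold marking are used by Schütte and Eigel [29] to realize local refinement on a hierarchy of uniform grids inside a convolutional network. Passing colliding keys to a further table is the principle of multilevel hashing [4] and of the perfect hash functions in [16]. There, the same key is hashed again, whereas here it is replaced by a whole neighborhood of finer nodes. Union bounds over trees are familiar from model-based compressive sensing [1].

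### 1.2 Main contributions

Adaptive meshes are emulated at the cost of a constant factor in the table size (Corollary 5.1). For a fixed target, universal hashing and logarithmically many additional levels suffice. We deduce approximation rates of every order (Theorem 5.2), rates governed by the intrinsic dimension (Corollary 5.3) and a nearly minimax regression bound (Theorem 5.4). Theorem 5.5 shows that the exponent cannot be improved, that the decoder has to be nonlinear, and that some assumption on the hash is necessary.

The results concern expressivity and empirical risk minimization. Convergence of gradient descent is not claimed.

### 1.3 Structure of the paper

Section 2 defines the model. Section 3 constructs the tables and bounds the cost of collisions, and Section 4 describes the decoder. The approximation results, the statistical result and the lower bounds are collected in Section 5. Section 6 lists remaining questions. The longer proofs are given in the appendices.

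## 2 Hash encodings and notation

### 2.1 Problem setting

Let $D=[0,1]^d$ and fix $1<b_0\le b_1$. Level $\ell\ge1$ carries a Cartesian grid with an arbitrary offset and mesh size $h_\ell$, where
$$h_0=1,\qquad b_0\le h_{\ell-1}/h_\ell\le b_1 .$$
The grids are called *dyadic* if $h_\ell=2^{-\ell}$ and all offsets vanish.

Let $\mathcal T_\ell$ be the set of closed cells that meet the interior of $D$, and let $\mathcal N_\ell$ be the set of their corners. Nodes of different levels are regarded as distinct. For a cell $Q$, we write $\ell(Q)$ for its level and $\lambda Q$ for its concentric dilation by $\lambda$. The hat function of $v\in\mathcal N_\ell$ is
$$\varphi_v(x)=\prod_{i=1}^d\bigl(1-|x_i-v_i|/h_\ell\bigr)_+ .$$
On a cell, only the hat functions of its corners are nonzero. They sum to one and reproduce affine functions.

**Definition 2.1 (Hash encoding).** Given hash functions $H_\ell:\mathcal N_\ell\to\{1,\dots,T\}$ and tables $\theta_\ell\in\mathbb R^{T\times F}$, set
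$$E_\ell(x)=\sum_{v\in\mathcal N_\ell}\theta_\ell[H_\ell(v)]\,\varphi_v(x),\qquad \Phi_\theta(x)=\Psi\bigl(x,E_1(x),\dots,E_L(x)\bigr).$$
The network $\Psi$ is called the *decoder*. Its biases are counted among its weights.

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $d,b_0,b_1$ and the exponents $r,s,p,q$ below. We assume throughout that $T$ exceeds such a constant.

### 2.2 Hash functions

**Assumption 2.2 (Random hashing).** The functions $H_1,H_2,\dots$ are independent and satisfy one of the following conditions.

- **(U)** $\mathbb P(H_\ell(v)=H_\ell(w))\le2/T$ for all distinct $v,w\in\mathcal N_\ell$.
- **(R)** Each $H_\ell$ is either a fixed injective map or has independent, uniformly distributed values.

Condition (R) implies (U). Injective maps are admitted because coarse grids are stored densely in [21]. Condition (U) is universal hashing [5]. For a node with integer coordinates $i\in\mathbb Z^d$, it is satisfied by $((a\cdot i+a_0)\bmod P)\bmod T$. Here $P$ is a prime larger than $T$ and than the number of nodes in each direction, and $(a,a_0)$ is uniform modulo $P$.

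### 2.3 Smoothness classes

Let $r\ge2$ be an integer, $0<s\le r$ and $0<p\le\infty$. Write $\nabla_z^r$ for the $r$-th difference with step $z\in\mathbb R^d$. For a box $R$, let $R_z=\{x\in R:x+rz\in R\}$. We define
$$\mathcal B^{r,s}_p=\bigl\{f:\ \|f\|_{L^p(D)}\le1,\ \ \|\nabla_z^rf\|_{L^p(D_z)}\le|z|^s\text{ for all }z\bigr\}.$$
For $s<r$, this is the unit ball of $B^s_{p,\infty}(D)$ in an equivalent quasi-norm. For $s=r$ and $p\ge1$, it contains a ball of $W^{r,p}(D)$. The class grows as $p$ decreases. By the Besov embedding theorem, it is bounded in $L^q(D)$ whenever $s>d(1/p-1/q)_+$, see [9, 10].

## 3 Refinement on hashed grids

### 3.1 Marking and refinement

The construction starts from nodal values $c_v$, which may be vectors, and the associated functions on dense grids,
$$g_\ell=\sum_{v\in\mathcal N_\ell}c_v\varphi_v .$$
It also receives a finite set $\mathcal I$ of cells, with $\mathcal I_\ell=\mathcal I\cap\mathcal T_\ell$. In the applications, these are the cells on which $g_\ell$ is not accurate enough.

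> **Algorithm 1 (Table construction).** Input: $\mathcal I$, $(c_v)$ and $B>0$.
>
> Start with the *active* cells $\mathcal A_1=\mathcal T_1$. For $\ell=1,\dots,L$:
>
> 1. **Detect.** Let $V_\ell$ be the set of corners of cells in $\mathcal A_\ell$. Let $X_\ell$ consist of those nodes of $V_\ell$ that share their slot with another node of $V_\ell$.
> 2. **Mark.** Let $\mathcal M_\ell$ consist of the cells of $\mathcal A_\ell$ that belong to $\mathcal I$ or have a corner in $X_\ell$. The other cells of $\mathcal A_\ell$ are called *leaves*.
> 3. **Store.** For $v\in V_\ell\setminus X_\ell$, write $c_v$ to the value entry of slot $H_\ell(v)$. Set all other value entries to $0$. Set the mask entry to $0$ in the slots of the corners of marked cells, and to $B$ in all other slots.
> 4. **Refine.** Let $\mathcal A_{\ell+1}$ consist of the cells of $\mathcal T_{\ell+1}$ that meet $3Q$ for some $Q\in\mathcal M_\ell$.

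We write the resulting features as $E_\ell=(e_\ell,\mu_\ell)$, with interpolated value $e_\ell$ and interpolated mask $\mu_\ell\in[0,B]$. Further, let
$$G_0=0,\qquad G_\ell=\mu_1+\dots+\mu_\ell,\qquad U=D\cap\bigcup_{Q\in\mathcal M_L}3Q .$$
The set $U$ is the part of the domain that remains unresolved. It is empty if $\mathcal M_L=\emptyset$.

**Lemma 3.1 (Masks certify values).** *Let $x\in D$.*

1. *If $G_{\ell-1}(x)<B$ and $\mu_\ell(x)>0$, then $x$ lies in a leaf of level $\ell$ and $e_\ell(x)=g_\ell(x)$.*
2. *If $x\notin U$, then $G_L(x)\ge B$.*

*Proof.* Suppose that $x$ lies in an active cell $Q'$ of level $\ell$ and that $\mu_\ell(x)<B$. Then some corner $u$ of $Q'$ has the same slot as a corner $u'$ of a marked cell. If $u\ne u'$, then $u\in X_\ell$, so $Q'$ is itself marked. In both cases $u$ is a corner of a marked cell $Q$, and hence $x\in3Q$.

We claim that $G_{\ell-1}(x)<B$ implies that all cells of $\mathcal T_\ell$ containing $x$ are active. This is clear for $\ell=1$. If it holds for $\ell$ and $G_\ell(x)<B$, then $G_{\ell-1}(x)<B$ and $\mu_\ell(x)<B$. The first paragraph gives $x\in3Q$ for some $Q\in\mathcal M_\ell$, and step 4 gives the claim for $\ell+1$. For $\ell=L$, the same argument proves (2).

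In the situation of (1), a cell of level $\ell$ containing $x$ is thus active. It is not marked, because $\mu_\ell$ vanishes on marked cells. Its corners therefore lie in $V_\ell\setminus X_\ell$, and their slots hold the correct values. ∎

### 3.2 The cost of collisions

Call $w\in\mathcal N_{\ell+1}$ a *child* of $v\in\mathcal N_\ell$ if $|w-v|_\infty\le3h_\ell$. With $\Delta=\lceil6b_1+1\rceil^d$, every node has at most $\Delta$ children, and $|\mathcal N_\ell|\le(b_1^\ell+3)^d\le\Delta^\ell$.

If a cell of level $\ell+1$ meets $3Q$ with $Q\in\mathcal T_\ell$, then each of its corners is a child of each corner of $Q$. Hence every node of $V_{\ell+1}$ is a child of a node of $V_\ell$. This parent can be taken in $X_\ell$ or as a designated corner of a cell in $\mathcal I_\ell$. In particular,
$$|V_1|\le\Delta,\qquad|V_{\ell+1}|\le\Delta\bigl(|X_\ell|+|\mathcal I_\ell|\bigr).\tag{3.1}$$
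Since a cell is determined by its lowest corner, we also have $|\mathcal A_\ell|\le|V_\ell|$.

**Theorem 3.2 (A fixed target).** *Assume (U). Let $\mathcal I$ be a fixed set of $N$ cells of levels at most $L_0$, and let $L>L_0+\log_2(N+1)$. With probability at least $1-64\Delta^2(N+1)/T$,*
$$\sum_{\ell=1}^L|V_\ell|\le8\Delta(N+1)\qquad\text{and}\qquad\mathcal M_L=\emptyset .$$

*Proof.* Define $N_0=1$ and $N_\ell=N_{\ell-1}/2+|\mathcal I_\ell|$. Then $\sum_{\ell\ge1}N_\ell\le2(N+1)$ and $N_L<1$. Let $\mathcal E_\ell$ be the event that $|X_j|\le N_j$ for all $1\le j\le\ell$. On $\mathcal E_{\ell-1}$, (3.1) gives
$$|V_\ell|\le2\Delta N_{\ell-1}\le4\Delta N_\ell .$$
Both $V_\ell$ and $\mathcal E_{\ell-1}$ are determined by $H_1,\dots,H_{\ell-1}$. Conditionally on these functions, the expectation of $|X_\ell|$ is at most $2|V_\ell|^2/T$. Markov's inequality yields
$$\mathbb P(\mathcal E_{\ell-1}\setminus\mathcal E_\ell)\le32\Delta^2N_\ell/T .$$
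Summing over $\ell$ shows that $\mathcal E_L$ has the stated probability. On this event the size bound holds, and $N_L<1$ forces $X_L=\mathcal I_L=\emptyset$. ∎

Under (R), one draw of the hash functions serves all targets.

**Theorem 3.3 (All targets simultaneously).** *Assume (R). With probability at least $1-CT^{-1/2}$, the following holds for every $L$ and every $\mathcal I$ with $|\mathcal I|\le cT$.*

1. *$\sum_{\ell=1}^L|V_\ell|\le T$.*
2. *If all cells of $\mathcal I$ have level at most $L_0$ and $L\ge(L_0+1)(\log T)^C$, then $\mathcal M_L=\emptyset$.*

The proof is given in Appendix A.

## 4 A decoder with one hidden layer

Lemma 3.1 identifies the levels whose values are correct at a given point. Several levels may qualify, and they change with the point. The following network combines them continuously and ignores all others.

**Definition 4.1 (Selection decoder).** Let $S(e,G)=(e-G)_+-(-e-G)_+$. For $e,\mu\in\mathbb R^L$ and $G_\ell=\mu_1+\dots+\mu_\ell$, set
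$$\Psi_L(e,\mu)=\sum_{\ell=1}^L\bigl(S(e_\ell,G_{\ell-1})-S(e_\ell,G_\ell)\bigr).$$

This is a ReLU network with one hidden layer of $4L$ neurons, weights in $\{-1,0,1\}$ and no biases. For the 16 levels and two features used in [21], its width is 64, as in that work.

**Lemma 4.2 (Selection).** *Let $B>0$, $\mu_\ell\ge0$ and $|e_\ell|\le B$ for all $\ell$. Set $J=\{\ell:G_{\ell-1}<B,\ \mu_\ell>0\}$. Then $\Psi_L(e,\mu)$ lies in the convex hull of $\{e_\ell:\ell\in J\}\cup\{0\}$. If $G_L\ge B$, the point $0$ can be omitted.*

*Proof.* The $\ell$-th summand equals $\psi_\ell(e_\ell)$, where
$$\psi_\ell(t)=\operatorname{sign}(t)\cdot\operatorname{length}\bigl([0,|t|]\cap[G_{\ell-1},G_\ell]\bigr).$$
Each $\psi_\ell$ is nondecreasing, and it vanishes on $[-B,B]$ if $\ell\notin J$. Thus, for $|t|\le B$,
$$\sum_{\ell\in J}\psi_\ell(t)=\operatorname{sign}(t)\min\{|t|,G_L\}=:\kappa(t).$$
If $J$ is empty, then $G_L=0$ and $\Psi_L=0$. Otherwise, monotonicity gives
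$$\kappa\bigl(\min_{\ell\in J}e_\ell\bigr)\le\Psi_L(e,\mu)\le\kappa\bigl(\max_{\ell\in J}e_\ell\bigr).$$
The number $\kappa(t)$ lies between $0$ and $t$, and it equals $t$ if $G_L\ge B$. ∎

**Theorem 4.3 (Emulation of local refinement).** *Run Algorithm 1 with scalar nodal values satisfying $|c_v|\le B$ on levels $1,\dots,L$, and use the decoder $\Psi_L$. For every $f:D\to\mathbb R$ and every $x\in D$,*
$$|f(x)-\Phi_\theta(x)|\le\max_{\text{leaves }Q\ni x}|f(x)-g_{\ell(Q)}(x)|+\mathbf 1_U(x)|f(x)|,\tag{4.1}$$
*where an empty maximum is zero.*

*Proof.* Each $e_\ell(x)$ is a convex combination of value entries, so $|e_\ell(x)|\le B$. By Lemmas 3.1 and 4.2, $\Phi_\theta(x)$ is a convex combination of the numbers $g_{\ell(Q)}(x)$ for leaves $Q\ni x$, together with $0$ if $x\in U$. ∎

## 5 Expressivity results

### 5.1 Adaptive finite element functions

**Corollary 5.1 (Exact representation).** *Let the grids be dyadic. Consider a partition of $D$ obtained by $N$ dyadic subdivisions of cubes of level at most $L_0$. Let $f$ be continuous on $D$ and multilinear on each cell of the partition. Then $f=\Phi_\theta$ for suitable tables, with $F=2$ and the decoder $\Psi_L$, in each of the following cases.*

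1. *Under (U), for fixed $f$ and $L>L_0+\log_2(N+1)$, with probability at least $1-64\Delta^2(N+1)/T$.*
2. *Under (R), on the event of Theorem 3.3, for all such $f$ with $N\le cT$ and $L\ge(L_0+1)(\log T)^C$.*

*Proof.* Take $c_v=f(v)$ and $B>\|f\|_\infty$. Let $\mathcal I$ be the set of subdivided cubes of positive level. Every other grid cell $Q$ is contained in a cell of the partition, so that $g_{\ell(Q)}=f$ on $Q$. This applies to all leaves. Theorems 3.2 and 3.3 give $U=\emptyset$, and (4.1) finishes the proof. ∎

### 5.2 Approximation rates

Multilinear interpolation has order two. For higher orders, the slots hold polynomial coefficients, which the decoder evaluates before it selects a level.

**Theorem 5.2 (Besov rates).** *Let $1\le q\le\infty$, $d(1/p-1/q)_+<s\le r$ and $L=\lceil C\log T\rceil$. There is a ReLU decoder with $\mathcal O(L^2)$ weights and $\mathcal O(L)$ layers, using $F\le1+\binom{r-1+d}{d}$ features per level, such that*
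$$\inf_\theta\|f-\Phi_\theta\|_{L^q(D)}\le CT^{-s/d}\tag{5.1}$$
*holds in each of the following senses.*

1. *Under (U), it holds for each fixed $f\in\mathcal B^{r,s}_p$ with probability at least $0.99$.*
2. *Under (R) and for $q<\infty$, it holds for all $f\in\mathcal B^{r,s}_p$ on the event of Theorem 3.3. For $q=\infty$, the same is true with $L=\lceil(\log T)^C\rceil$.*

*The decoder is independent of $f$ and of the hash functions. For $r=2$, one can take $F=2$ and the decoder $\Psi_L$.*

The proof is given in Appendix B. Together with Corollary 5.1, this establishes Theorem 1.1. For $q<\infty$, accuracy $\varepsilon$ is thus reached with $\mathcal O(\varepsilon^{-d/s}\log\varepsilon^{-1})$ parameters and $\mathcal O(\log^2\varepsilon^{-1})$ operations per evaluation, counting each hash evaluation as one operation.

Often, accuracy is needed only on a surface or another thin set. The same hash encoding then attains the rate of the lower dimension.

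**Corollary 5.3 (Intrinsic dimension).** *Let $k>0$. Suppose that $\Gamma\subset D$ can be covered by $A t^{-k}$ cubes of side $t$ for every $t\in(0,1]$, and let $f\in\mathcal B^{r,s}_\infty$ be continuous. Under (U), with probability at least $0.99$, an architecture as in Theorem 5.2 achieves*
$$\sup_{x\in\Gamma}|f(x)-\Phi_\theta(x)|\le CT^{-s/k}.$$
*Here all constants may also depend on $A$ and $k$.*

This is also proved in Appendix B.

### 5.3 Least squares regression

A ReLU network with $W\ge2$ weights and $\Lambda$ layers has pseudo-dimension $\mathcal O(W\Lambda\log W)$ [2]. For fixed hash functions, the encoding is a linear layer applied to the inputs
$$z_{\ell,t}(x)=\sum_{v:\,H_\ell(v)=t}\varphi_v(x).$$
A linear unit is a difference of two ReLU units. Hence, for a decoder architecture with $W$ weights and $\Lambda$ layers, the class of all $\Phi_\theta$ has pseudo-dimension at most
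$$\mathsf V=C\,(LTF+W)\,\Lambda\log(LTF+W),\tag{5.2}$$
even if the decoder weights are varied as well.

**Theorem 5.4 (Regression).** *Let $(x_i,y_i)_{i=1}^n$ be i.i.d., where $|y_i|\le1$ and $x_i$ has a law $\nu$ on $D$ with bounded density. Suppose that $f(x)=\mathbb E[y_i\mid x_i=x]$ belongs to $\mathcal B_p^{r,s}$ with $s>d(1/p-1/2)_+$. Take the architecture of Theorem 5.2 with $q=2$ and*
$$T=\bigl\lceil(n/\log^4n)^{d/(2s+d)}\bigr\rceil,$$
*and fix hash functions in the event of Theorem 3.3. Let $\hat f$ be a minimizer of $\sum_i(y_i-\Phi_\theta(x_i))^2$ over the tables, truncated to $[-1,1]$. Then*
$$\mathbb E\|\hat f-f\|_{L^2(\nu)}^2\le C\Bigl(\frac{\log^4n}{n}\Bigr)^{2s/(2s+d)},$$
*where $C$ also depends on the bound for the density.*

*Proof.* The map $\theta\mapsto(\Phi_\theta(x_i))_i$ is affine on each of finitely many closed polyhedra. Its image is therefore closed, and a minimizer exists.

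By [12, Theorem 11.5], truncated least squares with bounded responses over a class of pseudo-dimension at most $\mathsf V$ satisfies
$$\mathbb E\|\hat f-f\|^2_{L^2(\nu)}\le C\,\frac{\mathsf V\log n}{n}+2\inf_\theta\|\Phi_\theta-f\|_{L^2(\nu)}^2 .$$
Here $\mathsf V\le CT\log^3T$ by (5.2), and the last term is at most $CT^{-2s/d}$ by (5.1). The choice of $T$ balances the two terms. ∎

The rate $n^{-2s/(2s+d)}$ is minimax already over Hölder balls [12, Chapter 3]. For $p<2$, estimators that are linear in the responses are known to miss it, see [11] for $d=1$.

### 5.4 Lower bounds

**Theorem 5.5 (Limits of hash encodings).** *The following statements hold when the tables and the decoder weights are both optimized.*

1. *(Optimal exponent.) For all hash functions and every ReLU decoder architecture, with $\mathsf V$ as in (5.2),*
$$\sup_{f\in\mathcal B^{r,s}_\infty}\inf_\Phi\|f-\Phi\|_{L^1(D)}\ge c\,\mathsf V^{-s/d}.$$
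2. *(Affine decoders.) Let $p<2$ and $s>d(1/p-1/2)$. For every distribution of hash functions, there is $f\in\mathcal B_p^{r,s}$ for which affine decoders give*
$$\Bigl(\mathbb E\inf_\Phi\|f-\Phi\|^2_{L^2(D)}\Bigr)^{1/2}\ge c\,(LT)^{-s/d+1/p-1/2}.$$
3. *(Periodic hashing.) Let the grids be dyadic and $T=2^t$. Suppose that for $\ell>t$, the slot $H_\ell(v)$ depends only on $2^\ell v\bmod T$. For a ReLU decoder architecture with $W$ weights, put $M=LF+W$. Then there is a sum $f$ of at most $CM^6$ hat functions of one level $t+\mathcal O(\log M)$, with coefficients $\pm1$, such that*
$$\inf_\Phi\|f-\Phi\|_{L^\infty(D)}\ge1 .$$

The proof is given in Appendix C. By (1), the rate (5.1) is optimal up to logarithms whenever $L$, $F$ and $W$ are polylogarithmic in $T$. By (2), hashing alone does not provide this rate, and the nonlinearity of the decoder is essential.

Part (3) applies to the particular hash function of [21], which is periodic. On dyadic grids that are finer than $1/T$, it fails to emulate even some meshes of polylogarithmic size with a decoder of polylogarithmic size. The inexpensive hash function of Section 2.2 removes this obstruction in the sense of Corollary 5.1(1).

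## 6 Outlook

We have shown that a randomly hashed multilevel grid with a small fixed decoder has the approximation power of adaptive refinement. Collisions cost a constant factor in the table size and some additional levels.

Our constants are not optimized. They grow exponentially with $d$ in Theorem 3.2 and doubly exponentially in Theorem 3.3, so the admissible load of the tables remains to be determined. The fixed hash function of [21] on non-nested grids, or at resolutions below $T$, is covered neither by our upper bounds nor by Theorem 5.5(3). Finally, it is open whether gradient descent finds tables of the quality constructed here.

## A Proof of the uniform collision bound

A finite set $Z$ of nodes is called an *$i$-forest* if all its nodes have level at least $i$ and every node of level greater than $i$ is a child of a node of $Z$. Its *roots* are its nodes of level $i$. The *excess* of $Z$ is
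$$\operatorname{exc}(Z)=|Z|-\sum_\ell|H_\ell(Z\cap\mathcal N_\ell)| .$$
A slot occupied by $k\ge2$ nodes contributes $k-1\ge k/2$ to the excess. Hence at most $2\operatorname{exc}(Z)$ nodes of $Z$ share their slot with another node of $Z$.

**Lemma A.1 (Counting).** *There are at most $\Delta^{ia}(e\Delta)^m$ $i$-forests with $m$ nodes and $a$ roots. Under (R), every fixed set $Z$ of $m\le T$ nodes satisfies*
$$\mathbb P(\operatorname{exc}(Z)\ge k)\le2^m(m/T)^k\qquad\text{for all real }k>0 .$$

*Proof.* There are at most $|\mathcal N_i|^a\le\Delta^{ia}$ choices for the roots. Explore the forest by breadth-first search in a fixed order, and record for each node which of its children are newly discovered. The roots and this record determine the forest. The record is a binary string of length $\Delta m$ with $m-a$ ones. There are at most $\binom{\Delta m}{m}\le(e\Delta)^m$ such strings.

For the second claim, reveal the slots of the nodes of $Z$ one at a time. Given the past, each node hits an occupied slot with probability at most $m/T$. The excess is the number of such hits. A union bound over the sets of $\lceil k\rceil$ nodes gives the result. ∎

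*Proof of Theorem 3.3.* Set
$$\alpha=(8e\Delta^2)^{-4\Delta},\qquad n=\alpha T,\qquad c=\alpha/(4\Delta),$$
and assume $n\ge4\Delta$.

**(i) Small forests have small excess.** By Lemma A.1, there are at most $(2e\Delta^2)^m$ $1$-forests with $m$ nodes. The probability that some $1$-forest with at most $n$ nodes has excess at least $n/(4\Delta)$ is therefore at most
$$\sum_{m\le n}(4e\Delta^2)^m\alpha^{n/(4\Delta)}\le2^{1-n}.$$
We exclude this event.

**(ii) Size bound.** For every $\mathcal I$, the set $V_1\cup\dots\cup V_\ell$ is a $1$-forest. We show by induction that it has at most $n$ nodes if $|\mathcal I|\le cT$. This holds for $\ell=1$. If it holds for $\ell$, then step (i) gives $\sum_{j\le\ell}|X_j|\le n/(2\Delta)$. By (3.1),
$$\sum_{j\le\ell+1}|V_j|\le\Delta+\Delta|\mathcal I|+n/2\le n .$$
Since $n\le T$, this proves the first assertion.

**(iii) Forests of colliding nodes have many roots.** Call a nonempty forest *saturated* if each of its nodes shares its slot with another one of its nodes. A saturated forest with $m$ nodes has $m\ge2$ and excess at least $m/2$. Let $\beta=1/(8\log(2\Delta))<1$. We claim that, with probability at least $1-CT^{-1/2}$, for all $i\ge1$ every saturated $i$-forest with $m\le n$ nodes and $a$ roots satisfies
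$$\frac am\ge\frac\beta i\log\frac Tm .\tag{A.1}$$

Fix $(i,a,m)$ violating (A.1). Then $(m/T)^{m/8}\le(2\Delta)^{-ia}$. Moreover, $2e\Delta(m/T)^{1/8}\le2e\Delta\alpha^{1/8}\le1$. By Lemma A.1, a saturated forest with these parameters exists with probability at most
$$\Delta^{ia}(2e\Delta)^m(m/T)^{m/2}\le2^{-ia}(m/T)^{m/4}\le2^{-ia}\,T^{-1/2}\sqrt m\,\alpha^{(m-2)/4}.$$
Summation over $i,a\ge1$ and $m\ge2$ proves the claim. We exclude this exceptional event as well. Neither exceptional event depends on $\mathcal I$ or $L$.

**(iv) Termination.** Suppose that $L>L_0$ and $\mathcal M_L\ne\emptyset$. Since $\mathcal I_L=\emptyset$, we have $X_L\ne\emptyset$. For $j>L_0$, every node of $V_{j+1}$ is a child of a node of $X_j$. Hence, for $L_0<i\le L$, the set $X_i\cup\dots\cup X_L$ is a saturated $i$-forest. Its size $m_i$ satisfies $2\le m_i\le n$ by step (ii). For $i<L$, it has $m_i-m_{i+1}$ roots.

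Put $u_i=\log(T/m_i)$, so that $1\le u_i<\log T$. For $L_0<i<L$, inequality (A.1) gives
$$u_{i+1}-u_i=\log\frac{m_i}{m_{i+1}}\ge\frac{m_i-m_{i+1}}{m_i}\ge\frac{\beta u_i}{i}.$$
As $1+\beta/i\ge(1+1/i)^\beta$, we obtain
$$\log T>u_L\ge\Bigl(\frac L{L_0+1}\Bigr)^\beta .$$
Thus $L<(L_0+1)(\log T)^{1/\beta}$, which proves the second assertion. ∎

## B Proofs of the approximation rates

### B.1 Local errors

This subsection follows the classical analysis of adaptive partitions [3, 20]. All polynomials have total degree less than $r$. By lowering $p$ if necessary, we may assume in the proof of Theorem 5.2 that $p\le q$, $p<\infty$ and
$$\delta:=s-d/p+d/q>0 .$$

We use Whitney's inequality [7] in its form with the averaged modulus of smoothness [10]. For a box $R\subset D$ with side lengths in $[t,5t]$, it states that
$$\inf_P\|f-P\|_{L^p(R)}^p\le Ct^{-d}\int_{|z|_\infty\le5t}\int_{R_z}|\nabla_z^rf(x)|^p\,dx\,dz.\tag{B.1}$$
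For $f\in\mathcal B_\infty^{r,s}$, the corresponding bound is $\inf_P\|f-P\|_{L^\infty(R)}\le Ct^s$.

For $Q\in\mathcal T_\ell$ and $v\in\mathcal N_\ell$, let
$$\omega_Q=D\cap5Q,\qquad\omega_v=D\cap\bigl(v+[-2h_\ell,2h_\ell]^d\bigr).$$
These are boxes with side lengths in $[h_\ell,5h_\ell]$, and $\omega_v\subset\omega_Q$ for every corner $v$ of $Q$. Let $P_Q$ and $P_v$ be best polynomial approximations of $f$ in $L^q(\omega_Q)$ and $L^q(\omega_v)$, respectively. The local error is $\eta_Q=\|f-P_Q\|_{L^q(\omega_Q)}$.

**Lemma B.1 (Summability of local errors).** *For $f\in\mathcal B_p^{r,s}$ and every $\ell$, we have $\sum_{Q\in\mathcal T_\ell}\eta_Q^p\le Ch_\ell^{\delta p}$.*

*Proof.* For $j\ge0$, put $t_j=2^{-j}h_\ell$ and split $\omega_Q$ into $2^{jd}$ congruent boxes by repeated bisection. Let $f_{Q,j}$ be a best piecewise polynomial approximation in $L^p$ on this partition, with error $\varepsilon_{Q,j}$. Each point belongs to at most $6^d$ of the sets $\omega_Q$. Summing (B.1) over all boxes therefore gives
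$$\sum_Q\varepsilon_{Q,j}^p\le Ct_j^{sp}.$$
Equivalence of norms for polynomials, together with $p\le q$ and $\varepsilon_{Q,j+1}\le\varepsilon_{Q,j}$, yields
$$\|f_{Q,j+1}-f_{Q,j}\|_{L^q(\omega_Q)}\le Ct_j^{d/q-d/p}\varepsilon_{Q,j}.$$
Since $f_{Q,j}\to f$ in $L^p(\omega_Q)$, telescoping and Fatou's lemma give $\eta_Q\le C\sum_jt_j^{d/q-d/p}\varepsilon_{Q,j}$. With $\bar p=\min\{p,1\}$, the $\bar p$-th power of the $\ell^p$ quasi-norm is subadditive. Hence
$$\|(\eta_Q)_Q\|_{\ell^p}^{\bar p}\le C\sum_jt_j^{\delta\bar p}\le Ch_\ell^{\delta\bar p}.\qquad∎$$

Define the approximation of level $\ell$ by
$$f_\ell=\sum_{v\in\mathcal N_\ell}P_v(v)\,\varphi_v\quad\text{if }r=2,\qquad f_\ell=\sum_{v\in\mathcal N_\ell}P_v\,\varphi_v\quad\text{if }r>2 .$$
For a corner $v$ of $Q\in\mathcal T_\ell$, we have $\|P_v-P_Q\|_{L^q(\omega_v)}\le2\eta_Q$. Equivalence of norms gives $\sup_Q|P_v-P_Q|\le Ch_\ell^{-d/q}\eta_Q$. In both cases, replacing all $P_v$ by $P_Q$ in the definition of $f_\ell$ reproduces $P_Q$ on $Q$. It follows that
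$$\|f-f_\ell\|_{L^q(Q\cap D)}\le C\eta_Q.\tag{B.2}$$

### B.2 Proof of Theorem 5.2

**(i) Decoder.** For $r=2$, take $c_v=P_v(v)$ and let $B>0$ bound these values on levels $1,\dots,L$. Then $g_\ell=f_\ell$, and Theorem 4.3 applies.

For $r>2$, let $c_v\in\mathbb R^K$, $K=\binom{r-1+d}{d}$, be the vector of monomial coefficients of $P_v$. Let $\pi(x)$ be the vector of these monomials. Then $g_\ell(x)\cdot\pi(x)=f_\ell(x)$. Since $\|P_v\|_{L^q(\omega_v)}\le2\|f\|_{L^q(D)}\le C$, all coefficients on levels $1,\dots,L$ are bounded by $A_L=Ch_L^{-(r+d)}$. Note that $\log A_L=\mathcal O(L)$.

By [28, Proposition 3] and rescaling, the product of two numbers in $[-A,A]$ can be approximated to accuracy $\varepsilon$ by a ReLU network with $\mathcal O(\log(A/\varepsilon))$ weights and layers, for $A\geq 2$ and $\varepsilon\le 1$. A bounded number of such products gives a network with $\mathcal O(L)$ weights and layers that approximates $(a,x)\mapsto a\cdot\pi(x)$ on $[-A_L,A_L]^K\times D$ to accuracy $T^{-s/d}$.

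Apply this network to $(e_\ell(x),x)$ on each level, and pass its outputs and the masks to $\Psi_L$. The resulting decoder has $\mathcal O(L^2)$ weights and $\mathcal O(L)$ layers. The values passed to $\Psi_L$ are bounded by $B=KA_L+1$, and we run Algorithm 1 with this $B$. Lemmas 3.1 and 4.2 then apply as in Theorem 4.3. In both cases, we obtain
$$|f(x)-\Phi_\theta(x)|\le\max_{\text{leaves }Q\ni x}|f(x)-f_{\ell(Q)}(x)|+\mathbf 1_U(x)|f(x)|+T^{-s/d}.\tag{B.3}$$

**(ii) Threshold marking.** For $\rho\in(0,1]$, let $\tau=\rho^{s+d/q}$ and $\mathcal I=\{Q:\eta_Q>\tau\}$. From $|\mathcal T_\ell|\le Ch_\ell^{-d}$ and Lemma B.1, we get
$$|\mathcal I_\ell|\le C\rho^{-d}\min\bigl\{(\rho/h_\ell)^d,\ (h_\ell/\rho)^{\delta p}\bigr\}.$$
The mesh sizes decrease geometrically. Hence $|\mathcal I|\le C\rho^{-d}$, and $\mathcal I_\ell=\emptyset$ for $\ell>L_0:=\lceil C\log(2/\rho)\rceil$.

Choose $\rho=C'T^{-1/d}$, where $C'$ is so large that $|\mathcal I|\le cT$ with the constant of Theorem 3.3, and $|\mathcal I|+1\le T/(6400\Delta^2)$. By Theorem 3.2 in case (1), and by Theorem 3.3 in case (2), there are at most $T$ active cells in total.

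**(iii) Error on the leaves.** Every leaf satisfies $\eta_Q\le\tau$. By (B.2), the first term of (B.3) has $L^q$ norm at most
$$CT^{1/q}\tau\le CT^{-s/d}.$$

**(iv) Unresolved region.** In case (1), Theorem 3.2 gives $U=\emptyset$. In case (2) with $q=\infty$, this follows from Theorem 3.3(2). In case (2) with $q<\infty$, choose $q'>q$ with $s>d(1/p-1/q')$, so that $\|f\|_{L^{q'}(D)}\le C$. As $|U|\le3^dTb_0^{-dL}$, Hölder's inequality gives
$$\|f\|_{L^q(U)}\le C\bigl(Tb_0^{-dL}\bigr)^{1/q-1/q'}\le T^{-s/d}$$
for $L\ge C\log T$. This proves (5.1). ∎

### B.3 Proof of Corollary 5.3

Use the nodal values and the decoder above with $q=\infty$, and approximate the products to accuracy $T^{-s/k}$. Let $\mathcal I$ consist of the cells that meet $\Gamma$ and have mesh size greater than $\rho$. The covering assumption gives $|\mathcal I_\ell|\le Ch_\ell^{-k}$ and thus $|\mathcal I|\le C\rho^{-k}$.

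For $\rho=C'T^{-1/k}$ and $L=\lceil C\log T\rceil$, Theorem 3.2 yields $U=\emptyset$ with probability at least $0.99$. A leaf $Q$ that meets $\Gamma$ has mesh size at most $\rho$, so $\eta_Q\le C\rho^s$ by Whitney's inequality. The claim follows from (B.2) and (B.3), with $T^{-s/k}$ as the last term. ∎

## C Proofs of the lower bounds

We prove the three parts of Theorem 5.5. The first two use standard arguments for widths [15, 18]. Fix a nonzero function $\chi\in C_c^\infty((0,1)^d)$. For $k\in\mathbb N$ and $j\in\{0,\dots,k-1\}^d$, let $\chi_j(x)=\chi(kx-j)$. These functions have disjoint supports.

Any sum $g$ of the $\chi_j$ with coefficients in $[-1,1]$ satisfies
$$\|\nabla_z^rg\|_\infty\le C\min\{1,(k|z|)^r\}\le C(k|z|)^s .$$
Moreover, $\nabla_z^r\chi_j$ is supported on a set of measure at most $(r+1)k^{-d}$. Hence, for a small constant $c_0>0$ and all sign vectors $\sigma$,
$$f_\sigma:=c_0k^{-s}\sum_j\sigma_j\chi_j\in\mathcal B^{r,s}_\infty,\qquad c_0k^{-s+d/p}\chi_j\in\mathcal B_p^{r,s}.\tag{C.1}$$

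**(1) Optimal exponent.** By the Varshamov–Gilbert bound [14], there are at least $\exp(k^d/8)$ sign vectors with pairwise Hamming distance at least $k^d/4$. The corresponding functions $f_\sigma$ have pairwise $L^1$ distance at least $c_1k^{-s}$.

Suppose that each of them is approximated within $c_1k^{-s}/4$ by some $\Phi$. Truncate these approximations at $\pm c_0\|\chi\|_\infty k^{-s}$. This increases neither the errors nor the pseudo-dimension. The truncated functions are separated in $L^1$ by a fixed fraction of the length of their range.

By [13], a class of $[0,1]$-valued functions of pseudo-dimension at most $\mathsf V$ contains at most $e(\mathsf V+1)(2e/\varepsilon)^{\mathsf V}$ functions that are $\varepsilon$-separated in $L^1$ of a probability measure. Therefore $k^d\le C\mathsf V$. Taking the smallest $k$ that violates this inequality proves the claim.

**(2) Affine decoders.** With an affine decoder, every $\Phi$ lies in the span of $1$, the coordinate functions and the functions $z_{\ell,t}$. This random space has dimension at most $m=LT+d+1$. Let $\Pi$ be the orthogonal projection onto it in $L^2(D)$, and choose $k$ with $2m\le k^d\le Cm$.

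The normalized functions $\bar\chi_j=\chi_j/\|\chi_j\|_2$ are orthonormal, so $\sum_j\|\Pi\bar\chi_j\|_2^2\le m$. Hence $\mathbb E\|\Pi\bar\chi_j\|_2^2\le1/2$ for some $j$. For this $j$, the second function $f$ in (C.1) satisfies
$$\mathbb E\|f-\Pi f\|_2^2\ge\tfrac12\|f\|_2^2=c\,k^{2(-s+d/p-d/2)},$$
which is the claim.

**(3) Periodic hashing.** Let $j\in\mathbb N$ and $m=2^{jd}$. Consider the $m^2$ distinct nodes of level $t+2j$ given by
$$x_{a,i}=2^{-j}a+2^{-(t+2j)}i,\qquad a,i\in\{0,\dots,2^j-1\}^d .$$
We count the slots that these points read on each level.

- For $\ell\le t+j$, all points with the same $a$ lie in one cell of level $\ell$.
- For $\ell>t+j$, the shift by $2^{-j}a$ changes integer coordinates by a multiple of $T$. All points with the same $i$ therefore read the same slots.

In both cases, at most $2^dm$ slots are read. On the points $x_{a,i}$, the model is thus a ReLU network with at most $CmM$ weights and $M+1$ layers. By [2], it shatters at most $CmM^2\log(mM)$ of them. This is less than $m^2$ for a suitable $m=2^{jd}\le C'M^3$.

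Consequently, there is a sign pattern $\sigma$ such that no $\Phi$ satisfies $\sigma_{a,i}\Phi(x_{a,i})>0$ at all these points. Let $f=\sum_{a,i}\sigma_{a,i}\varphi_{x_{a,i}}$, with hat functions of level $t+2j$. Then $f(x_{a,i})=\sigma_{a,i}$, and hence $\|f-\Phi\|_{L^\infty(D)}\ge1$ for every $\Phi$. ∎
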